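# Sharp Bounds for Characteristic Function Methods for the Nearly Gaussian Linear Fractional Stable Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much $m$ values of the empirical characteristic function reveal about the stability index $\alpha$ of a linear fractional stable motion when $\delta=2-\alpha$ is small. We fix the exponent $d=H-1/\alpha$ and use $n$ low frequency increments of a fixed order $k>d+1$. For $2\le m\le\log n$ deterministic frequencies not exceeding $n^{1/3}$, the smallest $\delta$ that any test can distinguish from fractional Brownian motion has the exact order $m\,n^{-1+1/(2m)}$. For the complete sample the order is $(\log n)/n$. For small fixed $\delta$ and $2\le m\le\log(1/\delta)$, the least asymptotic variance of a smooth estimator of $\alpha$ based on $m$ frequencies has the exact order $m\,\delta^{1-1/(2m-1)}$. No weight function takes the minimal contrast estimator of Ljungdahl and Podolskij below the order obtained with $m=2$.

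*Keywords:* linear fractional stable motion, empirical characteristic function, detection boundary, lower bounds, low frequency.

*AMS 2020 subject classifications:* Primary 60G22, 62F12, 62M07; secondary 60G52.

## 1 Introduction

The fractional Brownian motion (fBm) is the standard Gaussian model for self-similar data. Its best known heavy tailed relative is the *linear fractional stable motion* (lfsm)
$$X_t=\int_{\mathbb R}\{(t-s)_+^{H-1/\alpha}-(-s)_+^{H-1/\alpha}\}\,dL_s .$$
Here $H\in(0,1)$, and $L$ is a symmetric $\alpha$-stable Lévy process with scale $\sigma$. The value $\alpha=2$ gives a scaled fBm, so choosing between the two models means making inference on $\alpha$ close to $2$.

Inference for the lfsm rests on limit theorems such as those of [1, 17]. Mazur, Otryakhin and Podolskij [12] estimate $\alpha$ from the empirical characteristic function of the increments at two frequencies. Ljungdahl and Podolskij [10] replace the two frequencies by a weighted $L^2$-contrast, which they evaluate by a quadrature rule with twelve nodes. They leave the choice of the weight open. Mies and Podolskij [13] treat mixtures of lfsm's and remark that statistical lower bounds for the general lfsm are missing.

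More is known for independent stable observations, where the contrast method goes back to [16]. At a fixed parameter, a sufficiently rich grid of frequencies is almost efficient, see [6] and, for a recent treatment, [18]. The choice of the grid is studied numerically in [3]. The Fisher information for $\alpha$ diverges at the Gaussian boundary [5], and has the order $1/(\delta\log(1/\delta))$ with $\delta=2-\alpha$, see [11, 14]. These results do not say how many frequencies are needed to extract that information.

In this paper we answer this question for the lfsm, keeping $H-1/\alpha$ fixed and using increments whose order lies in the normal regime of [10]. Our first result concerns all procedures, smooth or not, that use $m$ deterministic frequencies up to $n^{1/3}$. For $2\le m\le\log n$ their detection boundary is $m\,n^{-1+1/(2m)}$, whereas that of the complete sample is $(\log n)/n$. Every fixed number of such frequencies therefore loses a power of $n$, and the number needed to lose only a constant is of order $\log n$. Our second result is the corresponding law for the asymptotic variance. It shows that tuning the weight in [10] gains at most a bounded factor over two well placed frequencies, while a third frequency gains an unbounded factor.

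The paper is structured as follows. Section 2 introduces the statistics, Section 3 states the results, and Section 4 contains the proofs.

## 2 Notation and recent results

We fix $\sigma>0$, $d\in(-1/2,1/2)$ and an integer $k>d+1$, and we set $H=d+1/\alpha$. We assume $\delta=2-\alpha\le\delta_0$, where $\delta_0\le1/2$ is sufficiently small in terms of $d$ and $k$. Then $H\in(0,1)$ and $k>H+1/\alpha$, which is the normal regime of [10]. Every $k\ge2$ is allowed.

Put $v_j=(-1)^j\binom kj$ for $0\le j\le k$ and $v_j=0$ otherwise. With the convention $x_+^d=0$ for $x\le0$, define
$$h_k(x)=\sum_j v_j(x-j)_+^d,\qquad Y_i=\sum_j v_jX_{i+k-1-j},\qquad \varphi_n(t)=\frac1n\sum_{i=1}^n\cos(tY_i).$$
The mean of $\varphi_n(t)$ is $\varphi(t)=\exp(-(\varsigma t)^\alpha)$, where $\varsigma=\sigma\|h_k\|_\alpha$.

For a signed measure $\mu$ on $(0,\infty)$ with $\int(1+t)\,|\mu|(dt)<\infty$, let
$$V(\mu)=\lim_{n\to\infty}n\operatorname{Var}\Big(\int\varphi_n\,d\mu\Big).$$
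The limit exists because of the summable bound
$$|\operatorname{Cov}(\cos sY_0,\cos tY_l)|\le C(st)^{\alpha/2}\int|h_k(x)h_k(x+l)|^{\alpha/2}dx$$
from [17]. Regarding $\varphi$ as a function of $(\varsigma,\alpha)$, we call $\mu$ *admissible* if
$$\int\partial_\varsigma\varphi\,d\mu=0,\qquad\int\partial_\alpha\varphi\,d\mu=1 .$$
Admissible measures describe the linear terms of estimators of $\alpha$ when the scale is unknown. We need two cases.

**Estimators with $m$ frequencies.** Let $g$ be continuously differentiable, with $g(\varphi(t_1),\dots,\varphi(t_m))=\alpha$ near the true parameter. By [12, Theorem 2.2] and the delta method, $g(\varphi_n(t_1),\dots,\varphi_n(t_m))$ is asymptotically normal with variance $V(\mu)$, where the admissible measure $\mu$ has mass $\partial_jg$ at $t_j$. Every admissible measure on $m$ points arises in this way: match $\int\varphi_n\,d\mu$ and $\varphi_n(t_1)$ to their means.

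**The minimal contrast estimator.** The estimator of [10] minimises $\int(\varphi_n-\varphi)^2dw$. We allow any finite positive measure $w$ on $(0,\infty)$ with at least two support points, which covers both weight functions and quadrature rules. The preliminary estimator of $H$ used in [10] only affects the conversion of $\varsigma$ into $\sigma$. Linearising the normal equations shows that the $\alpha$-component has asymptotic variance $V(\mu_w)$, where
$$\mu_w(dt)=-\frac{\log(t/t_w)\,(\varsigma t)^\alpha\varphi(t)\,w(dt)}{\int\log^2(s/t_w)\,(\varsigma s)^{2\alpha}\varphi(s)^2\,w(ds)}. \tag{1}$$
Here $\log t_w$ is the average of $\log t$ with respect to $t^{2\alpha}\varphi(t)^2w(dt)$. The measure $\mu_w$ is admissible.

We shall use three known inequalities.

**Turán–Nazarov [15].** Let $p(x)=\sum_{j=0}^Nc_je^{\mathrm it_jx}$ with real $t_j$, let $I$ be an interval, and let $E\subset I$ be measurable. Then, with an absolute constant $C$,
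$$\sup_I|p|\le(C|I|/|E|)^N\sup_E|p|. \tag{2}$$
In particular, if $p\ne0$, the set $\{x\in I:|p(x)|\le\epsilon\sup_I|p|\}$ has measure at most $C\epsilon^{1/N}|I|$.

**Poisson variance bounds [9].** Let $\Theta$ be a square integrable functional of a Poisson process with intensity $\lambda$, and let $D_y\Theta$ be its increment when the point $y$ is added. Then
$$\int(\mathbb ED_y\Theta)^2\lambda(dy)\le\operatorname{Var}\Theta\le\int\mathbb E[(D_y\Theta)^2]\,\lambda(dy). \tag{3}$$

**Gebelein [7].** If two jointly Gaussian variables have correlation $\rho$, then square integrable functions of them have correlation at most $|\rho|$ in absolute value.

## 3 Main results

Let $P_{n,\alpha}$ be the law of $(X_1,\dots,X_n)$, and let $Q^{\mathbf t}_{n,\alpha}$ be the law of $(\varphi_n(t_1),\dots,\varphi_n(t_m))$. The value $\alpha=2$ corresponds to an fBm with Hurst index $d+1/2$. Set
$$D_n(m,\alpha)=\sup_{\mathbf t\in(0,n^{1/3}]^m}\|Q^{\mathbf t}_{n,\alpha}-Q^{\mathbf t}_{n,2}\|_{\rm TV},\qquad \tau_n(m)=m\,n^{-1+1/(2m)} .$$
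Thus $1-D_n(m,\alpha)$ is the infimum of the sum of the two error probabilities over all tests that use $m$ such frequencies.

**Theorem 3.1.** *Let $\alpha_n=2-\delta_n$ with $0<\delta_n\to0$, and let $2\le m_n\le\log n$.*

*(i) If $\delta_n/\tau_n(m_n)\to\infty$, then $D_n(m_n,\alpha_n)\to1$.*

*(ii) If $n\delta_n/\log n\to0$, then $\|P_{n,\alpha_n}-P_{n,2}\|_{\rm TV}\to0$.*

*(iii) If $\delta_n/\tau_n(m_n)\to0$, then $D_n(m_n,\alpha_n)\to0$.*

Two, three and twelve frequencies give the boundaries $n^{-3/4}$, $n^{-5/6}$ and $n^{-23/24}$. Moreover, $\tau_n(m_n)$ is of order $(\log n)/n$ exactly when $m_n/\log n$ stays away from zero. In particular, (ii) is sharp. Part (iii) also limits estimation: no function of the $m_n$ values estimates $\delta$ with vanishing relative error under both $\delta_n$ and $2\delta_n$.

The intuition is as follows. The largest jump in the sample has size $x\approx\sqrt{n\delta}$. By (2), it moves a standardised combination of $m$ values of $\varphi_n$ by at most about $(Cx^2/m)^m/\sqrt n$. This becomes of order one at $\delta\approx\tau_n(m)$.

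In the next theorem the frequencies are unrestricted. The constants in $\asymp$ depend only on $d$ and $k$.

**Theorem 3.2.** *Let $0<\delta\le\delta_0$.*

*(i) The infimum of $V(\mu)$ over all admissible $\mu$ is $\asymp\delta\log(1/\delta)$.*

*(ii) For $2\le m\le\log(1/\delta)$, the infimum over admissible measures with at most $m$ support points is $\asymp m\,\delta^{1-1/(2m-1)}$.*

*(iii) For the minimal contrast estimator, $\inf_wV(\mu_w)\asymp\delta^{2/3}$, which is the order in (ii) for $m=2$.*

The test in Theorem 3.1(i) and the frequencies attaining the orders in Theorem 3.2 may depend on the parameters, and the lower bounds allow the same knowledge. Except in Theorem 3.1(ii), we do not treat joint characteristic functions of several increments or frequencies chosen from the data. We do not determine the constants.

## 4 Proofs

The positive constants $c$ and $C$ may vary between occurrences. They depend only on $\sigma,d,k$, and never on $\alpha,m,n$ or the frequencies.

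We divide the data by $\varsigma$, which changes the frequencies by a bounded factor. Then, in law,
$$Y_i=\int h(i-s)\,dL_s,\qquad h=h_k/\|h_k\|_\alpha,\qquad\varphi(t)=e^{-t^\alpha},$$
and $L$ has Lévy measure $\nu(dz)=c_\alpha|z|^{-1-\alpha}dz$ with $c_\alpha\asymp\delta$. After division by the same number, the fBm increments become $G_i=\sqrt2\int h(i-s)\,dB_s$, where $B$ is a standard Brownian motion. Their variance is $2+O(\delta)$. We write $\mathbf h(s)=(h(i-s))_{i\le n}$, and $\Sigma=2\int\mathbf h\mathbf h^\top ds$ for the covariance matrix of $G=(G_i)_{i\le n}$.

For $l\ge0$ and $0<u<1$ we have $|h(l+u)|\le C(1+u^d)(1+l)^{d-k}$. Since $k>d+1$, it follows that
$$\int_0^1\Big(\sum_{l\ge0}|h(l+u)|^p\Big)^2du\le C,\qquad p\in\{\alpha/2,1\}. \tag{4}$$
The covariances of $G$ are therefore absolutely summable, and Gebelein's inequality gives
$$\operatorname{Var}\sum_i\phi_i(G_i)\le C\sum_i\mathbb E\phi_i(G_i)^2 . \tag{5}$$

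### 4.1 Preliminary results

Put $\gamma=\alpha/2$. Let $A$ be the independently scattered random measure with $\mathbb Ee^{-uA(I)}=e^{-|I|u^\gamma}$, and let $A_1=A([0,1])$. The atoms of $A$ have intensity $\gamma a^{-1-\gamma}\,da\,ds/\Gamma(1-\gamma)$, and $1/\Gamma(1-\gamma)\asymp\delta$. Comparing characteristic functions, we may take $(Y_i)_{i\le n}$ to be centred Gaussian given $A$, with covariance $2\int\mathbf h\mathbf h^\top dA$.

We have
$$\mathbb P(A_1>a)\asymp\delta a^{-\gamma},\qquad a\ge2. \tag{6}$$
Indeed, an atom larger than $a$ occurs with probability of this order. The sum of the other atoms has mean at most $a^{1-\gamma}\le0.6a$ and variance at most $C\delta a^{2-\gamma}$, so Chebyshev's inequality applies.

Write $Y_1=\sqrt{2A_1}\,N$ with $N$ standard normal. For $q\ge4$ and $\rho>0$ we obtain
$$\mathbb E(1\wedge|Y_1|/\rho)^q\le C\delta\rho^{-\alpha}+(4q/\rho^2)^{q/2}. \tag{7}$$
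Here we used $\mathbb E|N|^q\le q^{q/2}$ on $\{A_1\le2\}$. On the complement we replaced $q$ by $4$ and integrated (6).

The first lemma is a form of local nondeterminism (cf. [2]) that holds for an arbitrary measure.

**Lemma 4.1.** *There are absolute constants $\varepsilon\in(0,1/10)$ and $C$, and a probability vector $(\pi_j)_{j\ge0}$, with the following property. Let $A$ be a locally finite measure that charges every interval. Let $\xi_l$ be the sum of $1/A(I)$ over the three intervals $l+\varepsilon[-2,-1]$, $l+\varepsilon[1,2]$ and $l+\varepsilon[3,4]$, and put $b_l^{-1}=C\sum_j\pi_j\xi_{l+j}$. Then every finitely supported real sequence $(c_l)$ satisfies*
$$\int\Big(\sum_lc_l(l-s)_+^d\Big)^2A(ds)\ge\sum_lb_lc_l^2 .$$

*Proof.* Let $\psi(s)=\sum_lc_l(l-s)_+^d$ and $\psi_l^2=\int_{[l-1/2,l+1/2)}\psi^2dA$. The three intervals contain points $s_1<s_2<s_3$ with $\psi(s_j)^2\le\xi_l\psi_l^2$.

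On $[s_1,s_3]$ the function $\psi(s)-c_l(l-s)_+^d$ has second derivative bounded by $C\sum_{j\ge1}j^{-3/2}|c_{l+j}|$. It equals $\psi$ at $s_2$ and $s_3$. We extrapolate it linearly to $s_1$ and use $(l-s_1)^d\ge\varepsilon^{1/2}$. This gives
$$\varepsilon^{1/2}|c_l|\le C\xi_l^{1/2}\psi_l+C\varepsilon^2\sum_{j\ge1}j^{-3/2}|c_{l+j}| .$$
Fix $\varepsilon$ so that the numbers $C\varepsilon^{3/2}j^{-3/2}$ sum to at most $1/2$. Iterating yields $|c_l|\le C\sum_j\pi_j\xi_{l+j}^{1/2}\psi_{l+j}$, where $\pi$ is the normalised sum of the convolution powers of this sequence. By the Cauchy–Schwarz inequality, $b_lc_l^2\le\sum_j\pi_j\psi_{l+j}^2$. It remains to sum over $l$. $\square$

Since $\sum_i\theta_ih_k(i-s)=\sum_lc_l(l-s)_+^d$ with $c_l=\sum_iv_{i-l}\theta_i$, the lemma bounds covariance matrices from below. Applied to the random measure $A$, it gives a representation in law
$$Y_i=Y_i'+\sum_{l=1-k}^nv_{i-l}\beta_lN_l,\qquad q!\,\mathbb E\beta_l^{-2q}\le C^q(q!)^{2/\alpha}\quad(q\ge1). \tag{8}$$
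The $N_l$ are independent standard normal variables, independent of $(Y',\beta)$. The moment bound follows from Minkowski's inequality and $\mathbb EA_1^{-q}=\Gamma(1+q/\gamma)/q!$.

Applied to Lebesgue measure, the lemma gives, with a constant $\beta\asymp1$,
$$G_i=G_i'+\beta\sum_{l=1-k}^nv_{i-l}N_l,\qquad\|\Sigma^{-1}\|\le Cn^{2k}. \tag{9}$$
The last bound holds because $\theta$ is recovered from $c$ by $k$ summations, so that $|\theta|\le n^k|c|$.

**Lemma 4.2.** *For bounded $f$ put $\mathcal E(f)=\int\mathbb E(f(Y_1+x)-f(Y_1))^2\,\nu(dx)$. Then $\operatorname{Var}\sum_{i\le n}f(Y_i)\le Cn\,\mathcal E(f)$.*

*Proof.* Adding a jump $z$ at time $s$ changes $f(Y_i)$ by $f(Y_i+zh(i-s))-f(Y_i)$. The norm of this increment in $L^2(\mathbb P\otimes\nu)$ is $|h(i-s)|^{\alpha/2}\mathcal E(f)^{1/2}$. By (3) and Minkowski's inequality, the variance is at most $\mathcal E(f)\int(\sum_{i\le n}|h(i-s)|^{\alpha/2})^2ds$. Now apply (4). $\square$

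Both upper bounds use the maximally flat trigonometric polynomial known from the construction of Daubechies' wavelets [4],
$$F(y)=\int_0^y\sin^{2m-1}u\,du\Big/\int_0^{\pi/2}\sin^{2m-1}u\,du .$$
It is a linear combination of the functions $\cos((2j-1)y)-1$, $j\le m$, and $F(y)\ge1$ whenever $\cos y\le0$. The denominator is at least $c/\sqrt m$, so
$$0\le F(y)\le C(1\wedge|y|)^{2m},\qquad|F'(y)|\le C\sqrt m\,(1\wedge|y|)^{2m-1}. \tag{10}$$

**Lemma 4.3.** *Let $m\ge2$, $R^2\ge m$ and $f=F(\cdot/R)$. Then*
$$\mathbb Ef(Y_1+x)\le C\delta R^{-\alpha}+(Cm/R^2)^m+C(1\wedge|x|/R)^4,\qquad\mathcal E(f)\le C\delta R^{-\alpha}+(Cm/R^2)^{2m}.$$

*Proof.* We combine (7) and (10) with the inequality
$$(1\wedge|y+x|/R)^q\le(1\wedge2|y|/R)^q+(1\wedge2|x|/R)^q .$$
The choice $q=2m$ gives the first claim. The choice $q=4m$ bounds the part of $\mathcal E(f)$ with $|x|>1$, because $\nu(|x|>1)\le C\delta$ and $\int(1\wedge|x|/R)^4\,d\nu\le C\delta R^{-\alpha}$. For $|x|\le1$, the bound on $F'$ and $q=4m-2$ give
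$$\mathbb E(f(Y_1+x)-f(Y_1))^2\le Cx^2\frac m{R^2}\big(\delta R^{-\alpha}+(Cm/R^2)^{2m-1}\big).$$
Finally, $\int_{|x|\le1}x^2\,d\nu\le C$. $\square$

### 4.2 Proof of Theorem 3.1(i)

Let $R^2=Km\,n^{1/(2m)}$ and $f=F(\cdot/R)$. We take the constant $K$ so large that all terms $(Cm/R^2)^m$ occurring below are at most $n^{-1/2}$. The statistic $\sum_{i\le n}f(Y_i)$ is an affine function of $m$ values of $\varphi_n$, at frequencies at most $C\sqrt m$.

By assumption, $u_n=n\delta R^{-\alpha}\to\infty$. Lemmas 4.2 and 4.3, together with (5) and (10), show that the variance of the statistic is at most $C(u_n+1)$ under both hypotheses. By Chebyshev's inequality it suffices to prove
$$\mathbb Ef(Y_1)-\mathbb Ef(G_1)\ge c\delta R^{-\alpha}. \tag{11}$$

Put $g(a)=\mathbb Ef(\sqrt{2a}\,N)$. Then $g\ge0$, and $g(a)\ge c$ for $a>R^2$. Differentiating the Gaussian density and using (10), we get $|g|+|g'|+|g''|\le Cn^{-1/2}$ on $[1/2,2]$. With $\zeta(a)=e^{-a}-e^{-1}$, it follows that for all $a>0$,
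$$g(a)\ge g(1)-e\,g'(1)\zeta(a)-Cn^{-1/2}\zeta(a)^2+c\mathbf 1_{\{a>R^2\}} .$$
On $[1/2,2]$ this is Taylor's formula. Outside this interval it holds because $|\zeta|$ is bounded and bounded away from zero.

We have $\mathbb E\zeta(A_1)=0$ and $\mathbb E\zeta(A_1)^2=e^{-2^\gamma}-e^{-2}\le C\delta$. Furthermore, $\mathbb Ef(Y_1)=\mathbb Eg(A_1)$ and $\mathbb Ef(G_1)=g(1+O(\delta))$. By (6), the left side of (11) is at least $c\delta R^{-\alpha}-C\delta n^{-1/2}$. Since $R^2\le Kn^{1/4}\log n$, this proves (11) for large $n$. $\square$

### 4.3 Proof of Theorem 3.1(ii)

The next lemma does not require $k>d+1$.

**Lemma 4.4.** *Suppose $\delta_n\le n^{-2/3}$. There are a constant $K$ and finite symmetric measures $\nu_n\le\nu$ with $\int z^2\,d\nu_n\le C\delta\log n$ such that the total variation distance between $(Y_i)_{i\le n}$ and $G+J$ tends to zero. Here $J=\sum z\,\mathbf h(s)$, and the sum runs over a Poisson process on $[-n^K,n]\times\mathbb R$ with intensity $ds\,\nu_n(dz)$, independent of $G$.*

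*Proof.* Let $\eta=n^{-K}$. Remove from $A$ the atoms larger than $\eta$ that lie in $[-n^K,n]$, and let $\Sigma'$ be the conditional covariance generated by the rest. The atoms not exceeding $\eta$ have mean mass
$$\kappa=\gamma\eta^{1-\gamma}/\Gamma(2-\gamma)=1+O(\delta\log n)$$
per unit length.

Choose $p\in(1,2]$ with $h\in L^{2p}$. By the von Bahr–Esseen inequality, the window $[-n^K,n]$ contributes to each entry of $\Sigma'-\kappa\Sigma$ a variable with $p$th absolute moment at most $C\eta^{p-1}$. The contribution of $s<-n^K$ to the trace of $\Sigma'$ has the law of $2(\int_{s<-n^K}|\mathbf h|^\alpha ds)^{1/\gamma}A_1$. For large $K$ this is smaller in probability than any prescribed power of $n$, and so is the corresponding part of $\Sigma$. We can thus fix $K$ with $\|\Sigma'-\kappa\Sigma\|_{\rm HS}=O_{\mathbb P}(n^{-2k-1})$. By (9),
$$\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{\rm HS}\le\sqrt n\,|\kappa-1|+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$
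By Pinsker's inequality we may replace $\mathcal N(0,\Sigma')$ by $\mathcal N(0,\Sigma)$.

Each removed atom $(s,a)$ adds $z\,\mathbf h(s)$ to the data, where $z$ is $\mathcal N(0,2a)$. The intensity of $z$ is symmetric, is dominated by $\nu$, and has mass at most $C\delta/\eta$. Let $\nu_n$ be its restriction to $|z|\le n^K$. The expected number of points lost by this restriction tends to zero. Finally,
$$\int z^2\,d\nu_n\le C\delta+\int_{\sqrt\eta<|z|\le n^K}z^2\,d\nu\le C\delta\log n.\qquad\square$$

To prove (ii) we apply the lemma with $k=1$, since the first order increments determine the sample. Put $e(s)=\Sigma^{-1/2}\mathbf h(s)$, so that $\int ee^\top ds=I/2$. Hölder's inequality gives $\int_{-n^K}^n|e|^\alpha ds\le Cn$. Hence the expected number of points with $|ze(s)|^2>\frac12\log n$ is at most $Cn\delta/\log n\to0$, and we delete these points.

What remains of $\Sigma^{-1/2}J$ is a sum of independent copies of a symmetric vector $\xi$ with $|\xi|^2\le\frac12\log n$. The number of summands is Poisson with some mean $\lambda$, and $\lambda\,\mathbb E\xi\xi^\top\le C\delta(\log n)I$.

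Let $Z=\Sigma^{-1/2}G$, and let $\xi'$ be an independent copy of $\xi$. The usual second moment calculation (cf. [8]) shows that the $\chi^2$-divergence of $Z+\xi$ from $Z$ is
$$\mathbb E\cosh\langle\xi,\xi'\rangle-1\le\sqrt n\,\mathbb E\langle\xi,\xi'\rangle^2=\sqrt n\,\|\mathbb E\xi\xi^\top\|_{\rm HS}^2 .$$
Convolution contracts total variation, so we may add the summands one at a time. The total distance is at most
$$\lambda n^{1/4}\|\mathbb E\xi\xi^\top\|_{\rm HS}\le Cn^{3/4}\delta\log n\to0.\qquad\square$$

### 4.4 Proof of Theorem 3.1(iii)

Along a subsequence with $m\ge c\log n$ the claim follows from (ii). We may therefore assume $m=o(\log n)$, so that $C^m=n^{o(1)}$ for every constant $C$. Fix an arbitrary sequence of frequency vectors. We may assume that $t_1,\dots,t_m$ are distinct, and they are bounded by $T=Cn^{1/3}$.

Let $\mathcal P$ be the real span of $1$, $\cos t_jx$ and $\sin t_jx$, $j\le m$. This space is invariant under translation and differentiation, and (2) holds on it with $N=2m$.

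**Lemma 4.5.** *Let $I$ be an interval with $c\le|I|\le Cm$, and let $g\in\mathcal P$ have oscillation $\omega=\sup_Ig-\inf_Ig$. Then $\sup_I|g'|\le C^mT\sup_I|g|$ and*
$$\Big|\frac1{|I|}\int_Ie^{\mathrm ig}\Big|\le\min\big\{1-C^{-m}(1\wedge\omega)^2,\ C^mT\omega^{-1/(6m)}\big\}.$$

*Proof.* Rescale to $I=[0,1]$; the change in $T$ is absorbed by $C^m$. For $x_0\in I$, the function $g(x_0+x)(\sin x/x)^{2m}$ has exponential type at most $T+2m$. By (2) it is bounded on $\mathbb R$ by $C^m\sup_I|g|$. Bernstein's inequality at $x=0$ gives the first claim.

Next, cut $I$ into intervals $I'$ on which the oscillation of $g$ lies between $1\wedge\omega$ and $2$. For each $x'\in I'$, (2) shows that $|g(x)-g(x')|\ge C^{-m}(1\wedge\omega)$ on at least half of $I'$. Hence
$$1-\Big|\frac1{|I'|}\int_{I'}e^{\mathrm ig}\Big|^2=\frac1{|I'|^2}\iint_{I'\times I'}\big(1-\cos(g(x)-g(x'))\big)\,dx\,dx'\ge C^{-m}(1\wedge\omega)^2 .$$
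Averaging over the intervals $I'$ gives the first bound in the minimum.

For the second bound we may assume $\omega\ge1$. Put $D=\sup_I|g'|\ge\omega$ and $\eta=D^{2/3}$. Write
$$e^{\mathrm ig}=e^{\mathrm ig}\frac{\eta^2}{g'^2+\eta^2}-\mathrm i\,(e^{\mathrm ig})'\frac{g'}{g'^2+\eta^2}.$$
By (2) applied to $g'$, the integral of the first term has modulus at most $C(\eta/D)^{1/(2m)}$. Integration by parts bounds the integral of the second term by $\eta^{-1}+\eta^{-2}\sup_I|g''|\le C^mTD^{-1/3}$. $\square$

Put $r=\sqrt m$. Let $\mathcal F$ be the span of the functions $\cos t_jx-1$, with the norm $\|f\|=\sup_{[-r,r]}|f|$. By (2) and Lemma 4.5,
$$|f(x)|+T^{-1}|f'(x)|\le C^m\|f\|(1+|x|/r)^{2m},\qquad f\in\mathcal F. \tag{12}$$
By Auerbach's lemma, $\mathcal F$ has a basis $f_1,\dots,f_m$ with $\|f_j\|=1$ and $\|\sum_j\lambda_jf_j\|\ge|\lambda|_\infty$. For $x\in\mathbb R^n$ define
$$S(x)=n^{-1/2}\Big(\sum_{i\le n}f_j(x_i)\Big)_{j\le m}.$$
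Then $S(Y)$ is an invertible affine function of the observed values of $\varphi_n$. By Lemma 4.4 it suffices to compare the laws of $S(G+J)$ and $S(G)$. We first show that these two vectors are close, and then that their laws are smooth.

**Step 1: the vectors are close.** Put $\epsilon_n=(\delta/\tau_n(m))^{1/2}$ and $R^2=\epsilon_nm\,n^{1/(2m)}$, so that $n\delta R^{-2}=\epsilon_n\to0$. The expected number of points in $J$ with $|z|\max_{i\le n}|h(i-s)|>R$ is at most $Cn\delta R^{-\alpha}\le C\epsilon_n$. We delete these points and keep the notation $J$.

The odd cumulants of $J_i/R$ vanish. The second cumulant is at most $C(\log n)/n$, and each higher one is at most $C\delta R^{-\alpha}\le C/n$. A set of $2m$ elements has at most $p^{2m}\le e^{2mp}$ partitions into $p$ blocks. Therefore
$$\mathbb E(J_i/R)^{2m}\le C/n+\sum_{p\ge2}\big(Ce^{2m}(\log n)/n\big)^p\le C/n .$$
We conclude that
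$$\sum_i\mathbb E(J_i^2/m)^m\le C\epsilon_n^m\sqrt n,\qquad\sum_i\mathbb EJ_i^2\le Cn\delta\log n\le n^{1/4+o(1)}. \tag{13}$$

Let $\|f\|=1$. By (12), $\|f(G_1+x)\|_{L^2}\le C^m(1+(x^2/m)^m)$. The function $x\mapsto\mathbb Ef(G_1+x)$ is even. Differentiating the Gaussian density shows that its second derivative is bounded by $C^m$ on $[-1,1]$. Together with (12) this gives, for all $x$,
$$\begin{aligned}|\mathbb Ef(G_1+x)-\mathbb Ef(G_1)|&\le C^m\big(x^2+(x^2/m)^m\big),\\ \|f(G_1+x)-f(G_1)\|_{L^2}&\le C^m\big(T|x|+(x^2/m)^m\big).\end{aligned}$$
We condition on $J$ and bound the mean and the variance separately, using (5) for the latter. With (13) we obtain
$$\begin{aligned}\Delta_n:=\mathbb E|S(G+J)-S(G)|_1&\le\frac{C^m}{\sqrt n}\,\mathbb E\Big[\sum_iJ_i^2+T\Big(\sum_iJ_i^2\Big)^{1/2}+\sum_i(J_i^2/m)^m\Big]\\&\le(C\epsilon_n)^m+n^{-1/24+o(1)}.\end{aligned}$$
Hence there are $K_n\to\infty$ such that $\Lambda=K_n^m$ satisfies $\Lambda^2\Delta_n\to0$.

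**Step 2: the laws are smooth.** We use (9). For the multiples $l$ of $2k+1$ in $[1,n-2k]$, select the pair $(N_l,N_{l+k})$. Different pairs affect disjoint sets of coordinates. The only coordinate of $G+J$ that involves both members of a pair is the one with index $l+k$, and it equals $y_l\pm\beta N_l+\beta N_{l+k}$. The variables $y_l$ do not involve any selected pair.

The standard normal law is a mixture in which the uniform law on $[-r,r]$ has weight $e^{-m}$. Call a pair *good* if both members come from this uniform component and $|y_l|\le C_0$, both with and without $J$. The averages of $G_i^2$, $N_l^2$ and $J_i^2$ are bounded by a constant with probability tending to one. So, for a suitable $C_0$, the event $\Omega$ that there are at least $C^{-m}n$ good pairs has probability tending to one.

Condition on the mixture labels and on all variables except the values of the good pairs. For $\lambda\in\mathbb R^m$ put $f=n^{-1/2}\sum_j\lambda_jf_j$. The conditional characteristic function of $S(G+J)$ or $S(G)$ at $\lambda$ is, up to a phase, a product over the good pairs of factors
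$$\chi=\mathbb E\exp\big(\mathrm i[f(y+\beta U+\beta U')+\phi(U)+\tilde\phi(U')]\big).$$
Here $U,U'$ are independent and uniform on $[-r,r]$, $|y|\le C_0$, and $\phi,\tilde\phi$ are real functions.

Let $U_1,U_2$ be independent copies of $U$. Put $a=\beta(U_1-U_2)$ and $g_a(x)=f(x+a)-f(x)$. The Cauchy–Schwarz inequality removes $\phi$ and $\tilde\phi$:
$$|\chi|^2\le\mathbb E\Big|\mathbb E\big[\exp(\mathrm ig_a(y+\beta U_2+\beta U'))\mid U_1,U_2\big]\Big| .$$
Since $f$ is even and $f(0)=0$, we have $g_a(0)-g_a(-a)=2f(a)$. By (2), the oscillation of $g_a$ on $y+\beta U_2+\beta[-r,r]$ is therefore at least $C^{-m}|f(a)|$. Again by (2),
$$\mathbb P(|f(a)|\le\epsilon\|f\|)\le C\epsilon^{1/(2m)}.$$
We apply Lemma 4.5, taking first $\epsilon=C^{-m}$ with $C$ large and then $\epsilon=\|f\|^{-1/2}$. This gives
$$|\chi|^2\le\min\big\{1-C^{-m}(1\wedge\|f\|)^2,\ C^mT\|f\|^{-1/(12m)}\big\}.$$

Write $u=|\lambda|_\infty$ and recall that $\|f\|\ge u/\sqrt n$. For large $n$ and $u\ge\Lambda$, the Fourier transforms of both laws restricted to $\Omega$ are thus bounded by
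$$\vartheta(u)=\begin{cases}e^{-u},&u\le\sqrt n,\\ e^{-\sqrt n},&\sqrt n<u\le n^{48m},\\ u^{-\sqrt n/(96m)},&u>n^{48m}.\end{cases}$$
In particular, the restricted laws of $S(G+J)$ and $S(G)$ have densities $p_1$ and $p_0$. Using $m\le\log\Lambda$ in the first range and $m\le\log n$ in the other two, we get
$$(2\Lambda)^m\int_{|\lambda|_\infty>\Lambda}\vartheta(|\lambda|_\infty)\,d\lambda\le\int_\Lambda^\infty m(2u)^{2m}\vartheta(u)\,du\to0 . \tag{14}$$

**Step 3: conclusion.** Fix a Schwartz function $\kappa_0$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Put $\kappa(x)=\prod_{j\le m}\Lambda\kappa_0(\Lambda x_j)$. Step 1 gives
$$\|(p_1-p_0)*\kappa\|_{L^1}\le C^m\Lambda\Delta_n\to0 .$$
Let $\mathcal B$ be the cube with centre $\mathbb ES(G)$ and side $2\Lambda$. By Fourier inversion and (14), $\int_{\mathcal B}|p_j-p_j*\kappa|\to0$ for $j=0,1$. Hence $\int_{\mathcal B}|p_1-p_0|\to0$.

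By (5) and (12), each coordinate of $S(G)$ has variance at most $C^m$. So both vectors lie in $\mathcal B$ with probability tending to one. Since $\mathbb P(\Omega)\to1$, their total variation distance tends to zero. $\square$

### 4.5 Proof of Theorem 3.2: lower bounds

Given $\mu$, write $V=V(\mu)$ and
$$f(x)=\int(\cos tx-1)\,\mu(dt),\qquad\Phi(x)=\mathbb Ef(Y_1+x)-\mathbb Ef(Y_1)=\int(\cos tx-1)\varphi(t)\,\mu(dt).$$
The function $\Phi$ is even and entire.

**Lemma 4.6.** *For even $q\ge2$ we have $|\Phi^{(q)}(0)|\le C^q(q!)^{1/\alpha}\sqrt V$. For $|x|\le1/\delta$,*
$$|\Phi(x)|\le C\sqrt V\,x^2e^{Cx^2},\qquad|\Phi(x)-\tfrac12\Phi''(0)x^2|\le C\sqrt V\,x^4e^{Cx^2}.$$

*Proof.* In the representation (8), put $Z=\sum_l\beta_l^{-q}\mathrm{He}_q(N_l)$, where $\mathrm{He}_q$ is the monic Hermite polynomial. Then $\mathbb EZ=0$ and $\mathbb EZ^2\le(n+k)C^q(q!)^{2/\alpha}$. We apply Gaussian integration by parts to $\cos(tY_i)$ and integrate against $\mu$. This gives
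$$\mathbb E\Big[Z\sum_{i\le n}f(Y_i)\Big]=n\,\Phi^{(q)}(0)\sum_jv_j^q .$$
Since $\sum_jv_j^q\ge1$, the Cauchy–Schwarz inequality proves the first claim as $n\to\infty$.

For the other claims we sum the Taylor series. With $p=\alpha/(\alpha-1)$ we have $\sum_qy^q(q!)^{-1/p}\le2\exp((2y)^p/p)$ for $y\ge0$. Moreover $0\le p-2\le2\delta$, so that $|x|^p\le Cx^2$ for $|x|\le1/\delta$. $\square$

Put $\ell(x)=1+\delta\log x$. This function is chosen so that
$$\int_0^1x^2\ell(x)x^{-1-\alpha}dx=0. \tag{15}$$
Define the linear functionals
$$I_0(\mu)=\int_0^\infty\Phi(x)x^{-1-\alpha}dx,\qquad I_1(\mu)=\int_0^\infty\Phi(x)\ell(x)x^{-1-\alpha}dx .$$
Substituting $y=tx$ gives $I_0(\mu)=-(2c_\alpha)^{-1}\int t^\alpha\varphi\,d\mu$. If this vanishes, the same substitution gives $I_1(\mu)=\delta(2c_\alpha)^{-1}\int t^\alpha(\log t)\varphi\,d\mu$. Hence
$$\mu\text{ is admissible}\iff I_0(\mu)=0\ \text{ and }\ I_1(\mu)=-\delta/(2c_\alpha), \tag{16}$$
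where $\delta/(2c_\alpha)\asymp1$.

**Proposition 4.7.** *Let $\mu$ be admissible, $1\le R\le1/\delta$ and $M\ge1$. Suppose that $MR^3\le C\delta^{-1/2}$ and that $|\Phi(x)|\le M\sqrt V(x^2+x^4)$ for $|x|\le R$. Then $V\ge c\delta R^2$.*

*Proof.* For $u\in(0,1)$ put
$$\rho(u)^\alpha=\sum_{l\ge0}|h(l+u)|^\alpha,\qquad g_l=h(l+u)/\rho(u),\qquad\Phi_u(z)=\sum_{l\ge0}\Phi(g_lz).$$
Then $\sum_l|g_l|^\alpha=1$, and $\Pi(du)=\rho(u)^\alpha du$ is a probability measure. We apply the lower bound in (3) to $\sum_{i\le n}f(Y_i)$ and keep only the jump times in $(0,n)$. Dividing by $n$, using Fatou's lemma and rescaling the jump size by $\rho(u)$, we find
$$V\ge2c_\alpha\int\!\!\int_0^\infty\Phi_u(z)^2z^{-1-\alpha}dz\,\Pi(du). \tag{17}$$

Since $I_0(\mu)=0$, we have $\int_0^\infty\Phi(gz)\ell(z)z^{-1-\alpha}dz=|g|^\alpha I_1(\mu)$ for every $g$. We may sum this over $g=g_l$, because $\sum_l|g_l|^{\alpha/2}<\infty$. Thus
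$$I_1(\mu)=\int\!\!\int_0^\infty\Phi_u(z)\ell(z)z^{-1-\alpha}dz\,\Pi(du).$$
We split the inner integral at $1$ and $R$, and note that $R^\delta\le C$ and $\ell(R)\le2$.

- By (15) and Lemma 4.6, the part over $(0,1)$ has modulus at most $C\sqrt V$.
- By assumption, the part over $(1,R)$ has modulus at most $CMR^2\sqrt V$.
- By (17) and the Cauchy–Schwarz inequality, the part over $(R,\infty)$ has modulus at most $CR^{-1}\sqrt{V/\delta}$.

In view of (16), we obtain $1\le CR^{-1}\sqrt{V/\delta}$. $\square$

**Part (i).** By Lemma 4.6 we may take $M=Ce^{CR^2}$. The proposition then applies with $R^2=c\log(1/\delta)$ for small $c$.

**Part (ii).** Lemma 4.6 gives $|\Phi(x)|\le C^m\sqrt V\,x^2$ for $|x|\le\sqrt m$. Since $\Phi$ is a sum of at most $2m+1$ exponentials, (2) gives $|\Phi(x)|\le C^m\sqrt V(x^2/m)^m$ for $|x|\ge\sqrt m$. For $R^2\ge m$ we may therefore take $M=C^m(R^2/m)^{m-2}$, and then
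$$MR^3\le(C_1R^2/m)^{m-1/2}$$
for a constant $C_1$. If $\delta^{-1/(2m-1)}\ge C_1$, we choose $R^2=m\delta^{-1/(2m-1)}/C_1$. Otherwise $m\delta^{1-1/(2m-1)}\le C_1\delta\log(1/\delta)$, and the claim follows from part (i).

**Part (iii).** By (1), the measure $\lambda(dt)=t^\alpha\varphi(t)\mu_w(dt)$ has total mass zero and changes sign only at $t_w$. Put $\psi_x(t)=t^{-\alpha}(\cos tx-1+t^2x^2/2)$. Then $|\psi_x'(t)|\le x^4t^{3-\alpha}/4$, and hence
$$|\Phi(x)-\tfrac12\Phi''(0)x^2|=\Big|\int(\psi_x(t)-\psi_x(t_w))\,\lambda(dt)\Big|\le x^4\Big|\int(t^{4-\alpha}-t_w^{4-\alpha})\,\lambda(dt)\Big|=x^4|\Phi^{(4)}(0)| .$$
By Lemma 4.6, the proposition applies with $M=C$ and $R=\delta^{-1/6}$. $\square$

### 4.6 Proof of Theorem 3.2: upper bounds

It suffices to treat (ii). Part (i) then follows with $m=\lfloor\log(1/\delta)\rfloor$. Part (iii) follows with $m=2$, because two given frequencies carry exactly one admissible measure, and this is $\mu_w$ for any $w$ supported on them.

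Let $R^2=Km\,\delta^{-1/(2m-1)}$ and $\eta^2=\delta R^{-\alpha}$. We fix $K\ge9$ so large that $(Cm/R^2)^m\le\eta$ for the constant $C$ in Lemma 4.3. Note that $R\le1/\delta$ and
$$(\eta R^\alpha)^2=\delta R^\alpha\le K\delta^{2/3}\log(1/\delta). \tag{18}$$

Let $\mu_1$ be the measure on the points $(2j-1)/R$, $j\le m$, that corresponds to $f=F(\cdot/R)$. Lemmas 4.2 and 4.3 give
$$V(\mu_1)\le C\eta^2,\qquad-C\eta\le\Phi(x)\le C\eta+C(1\wedge|x|/R)^4 .$$
For $x\in[2R,4R]$ we also have $\Phi(x)\ge\mathbb P(|Y_1|\le1)-C\eta$. We use these bounds on $(1,\infty)$, and Lemma 4.6 with (15) on $(0,1)$. They yield
$$|I_0(\mu_1)|\le C\eta/\delta,\qquad I_1(\mu_1)\ge cR^{-\alpha}-C\eta .$$

To remove the effect of the unknown scale, let $\mu_0$ be the unit mass at $1/R$, which is one of the same $m$ points. Its function $\Phi$ is $\varphi(1/R)(\cos(x/R)-1)$, so that
$$|I_0(\mu_0)|\asymp R^{-\alpha}/\delta,\qquad|I_1(\mu_0)|\le CR^{-\alpha}\log R .$$
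Moreover,
$$\mathcal E(\cos(t\,\cdot))\le\int(1-\cos tx)^2\,d\nu+\mathbb E\sin^2(tY_1)\int\sin^2(tx)\,d\nu\le(2-2^{\alpha-1})t^\alpha+4t^{2\alpha}.$$
Together with Lemma 4.2 and (18), this shows that $V(\mu_0)\le CR^{-2\alpha}$.

Put $\mu=\mu_1-\theta\mu_0$ with $\theta=I_0(\mu_1)/I_0(\mu_0)$. Then $I_0(\mu)=0$ and $|\theta|\le C\eta R^\alpha$. Since $\sqrt V$ is a seminorm, $V(\mu)\le C\eta^2$. For small $\delta_0$, (18) gives
$$I_1(\mu)\ge cR^{-\alpha}-C\eta\log R\ge cR^{-\alpha}/2 .$$
By (16), a multiple of $\mu$ is admissible, and its variance is at most
$$C\eta^2R^{2\alpha}=C\delta R^\alpha\le Cm\,\delta^{1-1/(2m-1)}.\qquad\square$$
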